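# Sharp Asymptotic Limits of Row Selection for Hadamard Sensing Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensing matrix can be built by keeping $n$ rows of a $p\times p$ Hadamard matrix, chosen to make the coherence small. For the Walsh Hadamard matrix, the best choice is within a constant factor of the Welch bound at every fixed sampling rate. We ask what row selection can guarantee when the Hadamard matrix is arbitrary. As $p\to\infty$ through powers of two, with $\min(n,p-n)\ge 2(\log p)^{20}$, the answer is
$$(1+o(1))\sqrt{2\log\{p^2/\min(n,p-n)\}}$$
times the Welch bound. A randomized back-elimination algorithm meets this guarantee for every Hadamard matrix, with nested outputs for all such $n$. Conversely, there is a Hadamard matrix for which no choice of rows in this range is asymptotically better. The lower bound rests on an entropy theorem for character sums. That theorem also determines the best coherence obtainable by deleting rows from a moderately larger random set of Walsh rows.

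**Keywords:** coherence, compressed sensing, discrepancy, entropy, Hadamard matrix, supersaturated design

## 1. Introduction

Hadamard matrices are a standard source of two-level supersaturated designs (Lin, 1993; Wu, 1993). Jones and Majumdar (2014) showed that the rows of a Hadamard matrix give a $UE(s^2)$-optimal design, whichever rows are kept and whichever matrix is used. That criterion averages the squared inner products of the columns. Coherence measures the largest inner product, and it can distinguish among these designs.

Qi et al. (2024) used the freedom in the choice of rows. They delete rows of the Walsh Hadamard matrix one at a time and obtain nested sensing matrices whose computed coherence is well below that of randomly chosen rows. They note that their reduction to a linear code is special to the Walsh Hadamard matrix.

This leaves the choice of the matrix itself. Is the Walsh structure only a computational convenience, so that every Hadamard matrix has comparably good submatrices? If not, what coherence can row selection guarantee from orthogonality alone?

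We answer both questions asymptotically, for orders $p$ that are powers of two and for $n$ at least a fixed power of $\log p$ away from $0$ and $p$. At a fixed sampling rate, the guarantee is asymptotic to $\sqrt{2\log p}$ times the Welch bound. Randomly chosen Walsh rows already achieve this. Thus there is a Hadamard matrix whose best rows are asymptotically no better than random Walsh rows, and are worse than the best Walsh rows by an unbounded factor.

Differences among Hadamard matrices have been studied before. Shi and Tang (2018) investigated which of them produce good nonregular and supersaturated designs. Kharaghani and Suda (2019) studied row submatrices whose column inner products take at most two values. They observed that the Walsh Hadamard matrix of order 16 has six rows meeting the Welch bound exactly, while some other Hadamard matrices of that order do not. We know of no earlier Hadamard matrices for which every choice of rows at a fixed rate misses the Welch bound by an unbounded factor.

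## 2. Compressed Sensing with Hadamard Rows

The coherence $\mu(A)$ of a matrix $A$ is the largest absolute inner product between two distinct columns after normalization. If $\mu(A)<1/(2s-1)$, then every $s$-sparse signal $x$ can be recovered from $Ax$ (Eldar and Kutyniok, 2012).

A Hadamard matrix $H$ of order $p$ has entries $\pm1$ and satisfies $H^\top H=pI_p$. Write $H_R$ for its submatrix with row set $R$. For $\xi,x\in\mathbb F_2^m$, put $\chi_\xi(x)=(-1)^{\xi\cdot x}$. The Walsh Hadamard matrix of order $p=2^m$ has entries $W_p(x,\xi)=\chi_\xi(x)$. Define
$$\sigma_n=\sqrt{\frac{n(p-n)}p},\qquad \tau_n=\frac{\sigma_n}n=\sqrt{\frac1n-\frac1p}.$$
The bound of Welch (1974) states that $\mu(A)\ge\tau_n\sqrt{p/(p-1)}$ for every $n\times p$ matrix $A$.

Logarithms are natural, $C$ denotes an absolute constant that may change from line to line, and "with high probability" means with probability $1-o(1)$.

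**Definition 1** *The best $n$-row coherence of $H$ is $\mu_n(H)=\min_{|R|=n}\mu(H_R)$. The integer $n$ is admissible if $\sigma_n\ge(\log p)^{10}$.*

Every $n$ with $\min(n,p-n)\ge2(\log p)^{20}$ is admissible. Our main result is stated in terms of
$$\beta(n,p)=2\tau_n\sqrt{\log(p/\sigma_n)}.$$

**Theorem 2** *As $p\to\infty$ through powers of two, uniformly over admissible $n$,*
$$\max_H\mu_n(H)=(1+o(1))\,\beta(n,p),$$
*where the maximum is over all Hadamard matrices of order $p$.*

Row selection is a discrepancy problem with one constraint for each entrywise product of two columns. For $M\ge p$ constraints on $p$ rows, Spencer (1985) gives discrepancy $O(\sqrt{p\log(2M/p)})$, and Lovett and Meka (2015) give an algorithm. Versions for prefixes and orderings appear in Cai et al. (2024) and Akbas and Sra (2026).

The matrix $W_p$ has only $p-1$ distinct products, so it can be halved within a constant factor of the Welch bound. Schmidt (2019) proved a result on balanced Boolean functions that improves this factor to $1+o(1)$. A general Hadamard matrix may have on the order of $p^2$ products, and then Spencer's bound has the same order as random selection. The upper bound in Theorem 2 therefore requires a sharp leading constant.

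For constraints with independent entries, lower bounds follow from a first-moment calculation (see Aubin et al., 2019). Products of orthogonal columns are strongly dependent, and handling this dependence is the main difficulty in Theorem 2.

## 3. The Proposed Method

We give two constructions. The first is a Hadamard matrix on which row selection performs as badly as possible. The second is an algorithm that attains the matching guarantee on every Hadamard matrix.

### 3.1 Scrambled Hadamard Matrix

Let $p$ be a large power of two. Let $k$ be the power of two with $(\log p)^2\le k<2(\log p)^2$, and put $q=p/k=2^\ell$. Independently for $i=1,\dots,k$, let $X_{i,1},\dots,X_{i,q}$ be a uniformly random ordering of $\mathbb F_2^\ell$. The *scrambled Hadamard matrix* has entries
$$H\big((r,s),(i,\xi)\big)=W_k(r,i)\,\chi_\xi(X_{i,s}),\tag{1}$$
where $1\le r,i\le k$, $1\le s\le q$ and $\xi\in\mathbb F_2^\ell$.

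Two columns with different $i$ are orthogonal by summation over $r$. Two distinct columns with the same $i$ are orthogonal by summation over $s$. Hence (1) is always a Hadamard matrix. It is a randomized instance of the generalized tensor product (Diţă, 2004). Multiplication by $H$ consists of two stages of Walsh transforms with permutations between them, and costs $O(p\log p)$ operations.

### 3.2 Balanced Back-Elimination Algorithm

The algorithm takes vectors $v_1,\dots,v_M\in\{\pm1\}^p$ and tries to preserve their averages while rows are deleted. Write $\bar v(R)$ for the average of $v$ over $R$. For a Hadamard matrix, the inputs are the entrywise products of pairs of distinct columns, and $\mu(H_R)=\max_v|\bar v(R)|$.

We use the Gram–Schmidt walk of Bansal et al. (2019), with the sharp tail bound of Harshaw et al. (2024). Let $0<\phi<1$, let $e_r$ be the standard basis vectors, and let $g_r=(\sqrt\phi\,e_r,\sqrt{1-\phi}\,x_r)$ with $\|x_r\|_2=1$. The walk runs in polynomial time and returns random signs $z_r$ such that
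$$\mathbb E\exp\Big\langle\theta,\sum_r z_rg_r\Big\rangle\le\exp(\|\theta\|_2^2/2)\quad\text{for every }\theta.\tag{2}$$

> **Algorithm 1. Balanced Back-Elimination**
>
> **Input** $v_1,\dots,v_M\in\{\pm1\}^p$, where $\Lambda=\log M$ and $\Lambda^{18}\le p\le M$.
>
> Delete any $\lceil\Lambda^8\rceil$ rows. Call the remaining set $R_0$, and set $R=R_0$.
>
> **While** $n=|R|$ satisfies $\sigma_n^2\ge\Lambda^7$:
>
> 1. Let $V$ consist of the all-ones vector and the $\lfloor\sigma_n^2/\Lambda^6\rfloor$ inputs with the largest values of $|\bar v(R)-\bar v(R_0)|$.
> 2. Let $h$ be the least integer with $2^{-h}n\le\sigma_n^2/\Lambda$, and set $D=R$.
> 3. Repeat $h$ times: run the walk on $D$ with $\phi=1-1/\Lambda$ and $x_r=(v(r))_{v\in V}/\sqrt{|V|}$, and replace $D$ by $\{r\in D:z_r=1\}$.
> 4. Adjust $D$ within $R$ by as few rows as possible so that $|D|=\lceil2^{-h}n\rceil$.
> 5. Delete the rows of $D$ from $R$ in uniformly random order.
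>
> Delete the remaining rows in any order.
>
> **Output** the nested sets $P_1\subset\dots\subset P_p$, where $P_n$ consists of the last $n$ rows deleted.

Like the algorithms of Qi et al. (2024), Algorithm 1 works backward and gives priority to the largest inner products. It differs by holding many of them almost fixed during each pass, an idea taken from partial coloring (Lovett and Meka, 2015). Taking $\phi$ close to one keeps the variance bound for the other inner products close to that of random deletion. This is what preserves the leading constant.

## 4. Theoretical Analysis

We first analyze the algorithm and then the scrambled matrix. The proofs are in Appendix A.

**Theorem 3** *As $M\to\infty$, with high probability the output of Algorithm 1 satisfies*
$$|\bar v(P_n)-\bar v(P_p)|\le\tau_n\Big\{\sqrt{2\log(M\Lambda^9/\sigma_n^2)}+C\Big\}$$
*for every input $v$ and every $n$ with $\sigma_n\ge\Lambda^9$.*

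**Corollary 4** *For every Hadamard matrix $H$ of order $p\to\infty$, with high probability Algorithm 1 gives $\mu(H_{P_n})\le\beta(n,p)+C\tau_n$ for all admissible $n$.*

For the lower bound we must rule out exponentially many row sets, although (1) contains only $O(p\log p)$ random bits. We begin by showing that the large values of a random character sum survive every small perturbation, including one chosen after seeing the sum. Norms of functions below use counting measure.

**Lemma 5** *Fix $\delta>0$, let $N\to\infty$, and let $G$ be a vector space over $\mathbb F_2$ with $J\le N$ elements. Let $a\in\mathbb R^t$ satisfy*
$$\|a\|_2=1,\qquad\sqrt t\,\max_s a_s^2\le(\log N)^{-4}.\tag{3}$$
*Suppose that $\lambda\to\infty$ and $Je^{-\lambda^2/2}\ge tN^\delta$. If $Y_1,\dots,Y_t$ are independent and uniform in $G$, then with high probability every $\nu:G\to\mathbb R$ satisfies*
$$\max_{\xi\ne0}\Big\{\sum_sa_s\chi_\xi(Y_s)+\sum_y\nu(y)\chi_\xi(y)\Big\}\ge\lambda-7-C\lambda\|\nu\|_2-\frac{\|\nu\|_1}{\sqrt t}.$$

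Lemma 5 allows us to replace independence by a condition on Shannon entropy, denoted by $\operatorname{Ent}$. A random linear map turns a sequence of nearly full entropy into a small perturbation of an independent sequence. This step adapts the leftover hash lemma (Impagliazzo et al., 1989) and its use for block sources (Chor and Goldreich, 1988; Mitzenmacher and Vadhan, 2008).

**Theorem 6** *Let $N=2^d\to\infty$, and let $X_1,\dots,X_t$ be random elements of $\mathbb F_2^d$ that are distinct with probability one. Suppose that $a$ satisfies (3) and*
$$\sum_sa_s^2\big\{\log N-\operatorname{Ent}(X_s\mid X_1,\dots,X_{s-1})\big\}=o(\log N).\tag{4}$$
*Then for each fixed $\varepsilon>0$, with high probability,*
$$\max_{\xi\ne0}\Big|\sum_sa_s\chi_\xi(X_s)\Big|\ge\sqrt{2\log(N/t)}-\varepsilon\sqrt{\log N}.$$

We apply Theorem 6 after conditioning on the event that a given row set has small coherence. Unless that event is extremely unlikely, enough entropy remains to force a large inner product, which is a contradiction.

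**Theorem 7** *Fix $0<\varepsilon<1$ and let $p\to\infty$ through powers of two. With high probability, the scrambled Hadamard matrix satisfies $\mu_n(H)\ge(1-\varepsilon)\beta(n,p)$ for all admissible $n$.*

Corollary 4 and Theorem 7 prove Theorem 2. They also show that a single matrix is asymptotically the worst for all admissible $n$, and that requiring nested outputs does not change the leading term of the guarantee.

Theorem 6 has a consequence for the Walsh Hadamard matrix itself.

**Theorem 8** *For each $0<\varepsilon<1$ there is $c>0$ with the following property. If $p$ is a sufficiently large power of two and $(\log p)^{20}\le n\le p^{1-\varepsilon}$, then at most a fraction $p^{-cn}$ of the $n$-row submatrices of $W_p$ have coherence below $(1-\varepsilon)\sqrt{2\log(p/n)/n}$.*

Qi et al. (2024) suggest saving computation by starting back-elimination from a good submatrix with far fewer than $p$ rows. For a random starting submatrix of moderate size, we can determine the best result of any deletion rule.

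**Corollary 9** *Fix $\eta>0$ and let $p\to\infty$ through powers of two. Suppose that $(\log p)^{20}\le n\le p^{1-\eta}$, $p_0/n\to\infty$ and $p_0/n=p^{o(1)}$. Choose a pool of $p_0$ rows of $W_p$ uniformly at random. With high probability, the smallest coherence of $n$ rows from the pool is*
$$(1+o(1))\sqrt{2\log(p/n)/n},$$
*and Algorithm 1 attains this asymptotic value.*

## 5. Comparison with Existing Methods

### 5.1 Comparison with Algebraic Selection

The following benchmark is the powering construction of Alon et al. (1992), adjusted to have exactly $n$ distinct rows.

**Proposition 10** *If $p$ is a power of two and $\min(n,p-n)\ge2$, then*
$$\mu_n(W_p)\le C\tau_n\frac{\log p}{\log\min(n,p-n)}.$$

When $\min(n,p-n)$ is at least a fixed power of $p$, the best scrambled rows are therefore worse than the best Walsh rows by a factor of order $\sqrt{\log p}$. In the same range, the random pool in Corollary 9 loses a factor of the same order.

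### 5.2 Comparison with Random Selection

For a uniformly random set $R$ of $n$ rows and a sign vector $v$ with average zero, Serfling (1974) gives
$$\Pr\{|\bar v(R)|\ge x\tau_n\}\le2\exp\Big(-\frac{x^2}2\cdot\frac{p-n}{p-n+1}\Big).$$
A union bound over the distinct column products gives the random-row entries of Table 1.

| Matrix | Rows | Coherence divided by the Welch bound | Source |
|---|---|---|---|
| Walsh | best | $O(1/\gamma)$ | Alon et al. (1992) |
| Walsh | random | at most $\sqrt{2\log p}$ | Serfling (1974) |
| Walsh | best in a random pool | $\sqrt{(2-2\gamma)\log p}$ | Corollary 9 |
| any Hadamard | random | at most $\sqrt{4\log p}$ | Serfling (1974) |
| any Hadamard | Algorithm 1 | at most $\sqrt{(4-2\gamma)\log p}$ | Corollary 4 |
| scrambled | best | $\sqrt{(4-2\gamma)\log p}$ | Corollary 4, Theorem 7 |

Table 1: Leading terms for $n=p^{\gamma+o(1)}\le p/2$, with $0<\gamma\le1$ fixed. Entries involving randomness hold with high probability. The third row requires $\gamma<1$ and a pool as in Corollary 9.

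In the scrambled matrix, exhaustive search improves on random selection by a factor of at most $\sqrt2+o(1)$ for admissible $n$.

## 6. Discussion

We determined the leading term of the coherence that row selection can guarantee, for power-of-two orders and admissible $n$. The upper bound holds for every Hadamard order. The proof of the lower bound uses only the orthogonality of $W_k$, so it also covers $p=k2^\ell$ for any Hadamard order $k$ in the range of Section 3.1. Our results are asymptotic. We have not optimized the exponent in Definition 1, and we make no numerical claim at the sizes tabulated by Qi et al. (2024).

Three questions remain. First, the extremal matrix is random, and an explicit one would be of interest. Second, the formula in Theorem 2 may hold whenever $\min(n,p-n)/\log p\to\infty$. Third, our results do not determine the asymptotic coherence of the algorithms of Qi et al. (2024) when they start from the full Walsh Hadamard matrix.

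## Appendix A. Proofs

### Proof of Theorem 3

Say that $Z$ has variance proxy $s$ if $\mathbb Ee^{\theta Z}\le e^{s\theta^2/2}$ for all real $\theta$. Put $\lambda_n^2=2\log(M\Lambda^9/\sigma_n^2)$. Let $R_j,n_j,V_j$ be the values of $R,n,V$ in pass $j=0,1,\dots$, before any deletion in that pass. Write $\sigma_{(j)},\tau_{(j)},\lambda_{(j)}$ for the values at $n=n_j$. The integers $n_j$ are not random.

*Step 1: the schedule.* A pass deletes between $\sigma_n^2/(2\Lambda)$ and $2\sigma_n^2/\Lambda$ rows. Since $1/\sigma_n^2=1/n+1/(p-n)$, it multiplies $n$ by $1-O(1/\Lambda)$ and increases $\log\{(p-n)/n\}$ by at least $1/(4\Lambda)$. Hence there are $O(\Lambda^2)$ passes and $O(\Lambda^3)$ calls to the walk.

Both $\tau_n$ and $\tau_n\lambda_n$ increase as $n$ decreases. For the latter, write
$$\tau_n^2\lambda_n^2=2\tau_n^2\log\{M\Lambda^9/(n^2\tau_n^2)\}$$
and use that $y\log(A/y)$ increases in $A$, and in $y$ while $A/y\ge e$.

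*Step 2: one pass.* Condition on everything before a call to the walk, and write $\langle z,v\rangle=\sum_{r\in D}z_rv(r)$. Testing (2) on the first block of coordinates shows that $\langle z,v\rangle$ has variance proxy $|D|/(1-1/\Lambda)$. For $v\in V$, testing on the second block gives the proxy $\Lambda|V|\le2\sigma_n^2/\Lambda^5$. By a union bound, the following event $\mathcal E$ has high probability: in every call,
$$|\langle z,v\rangle|\le3\sqrt{\Lambda|D|}\ \text{ for all inputs }v,\qquad|\langle z,v\rangle|\le3\sigma_n/\Lambda^2\ \text{ for all }v\in V.$$

Let $D_0=R_j,D_1,\dots,D_h$ be the successive sets in pass $j$, with sign vectors $z^0,\dots,z^{h-1}$. Then
$$U_j(v):=\sum_{r\in D_h}v(r)-2^{-h}\sum_{r\in R_j}v(r)=\sum_{i<h}2^{i-h}\langle z^i,v\rangle.$$
The all-ones vector belongs to $V_j$, so on $\mathcal E$,
$$|D_i|=2^{-i}n_j+O(\sigma_{(j)}/\Lambda^2)=(1+O(1/\Lambda))2^{-i}n_j.$$
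Summing geometric series gives $U_j(v)=O(\sigma_{(j)})$ for every input and $U_j(v)=O(\sigma_{(j)}/\Lambda^2)$ for $v\in V_j$. The adjustment of $D$ changes $O(\sigma_{(j)}/\Lambda^2)$ rows. Put $y_j(v)=\bar v(R_j)-\bar v(R_0)$. On $\mathcal E$,
$$y_{j+1}(v)-y_j(v)=-\frac{U_j(v)}{n_{j+1}}+O(\tau_{(j)}/\Lambda^2).\tag{5}$$
The right side is $O(\tau_{(j)})$ for every input, and is $O(\tau_{(j)}/\Lambda^2)$ for inputs in $V_j$.

*Step 3: few averages are large.* Let $T_j(v)=\sum_{l<j}U_l(v)/n_{l+1}$. By (5) and Step 1, $y_j(v)=-T_j(v)+O(\tau_{(j)})$ on $\mathcal E$.

The variable $T_j(v)$ is a linear combination, with nonrandom coefficients, of the successive values $\langle z,v\rangle$. Since $\sum_{i<h}4^{i-h}2^{-i}\le2^{-h}$, on $\mathcal E$ the conditional variance proxies of its terms sum to at most
$$(1+O(1/\Lambda))\sum_{l<j}\frac{n_l-n_{l+1}}{n_{l+1}^2}\le(1+O(1/\Lambda))\Big(\frac1{n_j}-\frac1{n_0}\Big)\le(1+O(1/\Lambda))\tau_{(j)}^2.$$
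Apply Markov's inequality to the associated exponential supermartingale. As $\lambda_{(j)}^2=O(\Lambda)$, we obtain
$$\Pr\big\{\mathcal E,\ |T_j(v)|>\tau_{(j)}\lambda_{(j)}\big\}=O\big(e^{-\lambda_{(j)}^2/2}\big)=O\big(\sigma_{(j)}^2/(M\Lambda^9)\big).$$
The probability that $\mathcal E$ holds and more than $\lfloor\sigma_{(j)}^2/\Lambda^6\rfloor$ inputs exceed this threshold is therefore $O(\Lambda^{-3})$. A union bound over the passes and the definition of $V_j$ show that, with high probability,
$$|y_j(v)|\le\tau_{(j)}(\lambda_{(j)}+C)\quad\text{for all }j\text{ and all inputs }v\notin V_j.\tag{6}$$

*Step 4: all averages and all sizes.* Given an input $v$ and a pass $j$, let $l\le j$ be the last pass with $v\notin V_l$. If there is none, take $l=0$, where $y_0(v)=0$. The bound in (6) holds at $l$. By (5), pass $l$ adds $O(\tau_{(j)})$, and each later pass before $j$ adds $O(\tau_{(j)}/\Lambda^2)$. Step 1 now gives $|y_j(v)|\le\tau_{(j)}(\lambda_{(j)}+C)$ for every $v$.

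Suppose that $\sigma_n\ge\Lambda^9$. By concavity of $\sigma_n^2$ in $n$, some pass $j$ has $n_{j+1}<n\le n_j$. The $u=n_j-n$ rows deleted so far in that pass form a uniformly random subset of $D$. By the inequality of Hoeffding (1963) for sampling without replacement, with high probability their $v$-sum differs from $u\bar v(D)$ by $O(\sqrt{\Lambda|D|})=O(\sigma_{(j)})$, for all $v$ and $n$.

Step 2 also gives $u|\bar v(D)-\bar v(R_j)|=O(\sigma_{(j)})$. Thus $\bar v(P_n)-\bar v(R_j)=O(\tau_{(j)})$. Finally,
$$|\bar v(R_0)-\bar v(P_p)|\le2\lceil\Lambda^8\rceil/p\le\tau_n.$$
The monotonicity in Step 1 completes the proof. ∎

### Proof of Corollary 4

Apply Theorem 3 to the $M=\binom p2$ column products, each of which has average zero. For large $p$, admissibility implies $\sigma_n\ge\Lambda^9$. Since $\log(p/\sigma_n)\ge\frac12\log p$, the square root in Theorem 3 is at most $2\sqrt{\log(p/\sigma_n)}+o(1)$. ∎

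### Proof of Lemma 5

Put $\Lambda=\log N$ and $\omega=\max_s|a_s|$. The assumptions give $\lambda^2\le2\Lambda$, $t/J\le N^{-\delta}$ and $\omega\le\sqrt t\,\omega^2\le\Lambda^{-4}$. Define
$$\varphi(x)=\frac1{1+e^{-2\lambda(x-\lambda)}},\qquad f(z)=\varphi(a\cdot z)\quad(z\in\{\pm1\}^t).$$
For $\xi\ne0$, the vector $z(\xi)=(\chi_\xi(Y_s))_{s\le t}$ is uniform on $\{\pm1\}^t$. We will average over $\xi$ with weights proportional to $f(z(\xi))$.

For a function $u$ on the cube, let $\partial_su$ be half its value at $z_s=1$ minus half its value at $z_s=-1$. We have $|\varphi'|\le2\lambda\varphi$ and $|\varphi''|\le4\lambda^2\varphi$. In particular, $\varphi$ changes by a factor $1+o(1)$ over a distance $4\omega$. With $b_s=3\lambda|a_s|$ and $b=3\lambda\omega$, it follows that
$$|\partial_sf|\le b_sf,\qquad|\partial_r\partial_sf|\le b_rb_sf,\qquad\sum_sb_s^2=9\lambda^2.\tag{7}$$

*Step 1: the expected total weight.* Tilt the uniform distribution of $z$ by $e^{\theta a\cdot z}$, where $\theta=\lambda+2$. The normalizing constant is $\prod_s\cosh(\theta a_s)=e^{\theta^2/2+o(1)}$. Under the tilt, $a\cdot z$ has mean $\theta+o(1)$ and variance at most one. It therefore lies in $[\lambda,\lambda+4]$ with probability at least $1/2$.

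Undoing the tilt gives
$$\Pr(a\cdot z\ge\lambda)\ge\tfrac12e^{-\lambda^2/2-4\lambda-6-o(1)}.$$
Since $\varphi\ge1/2$ on $[\lambda,\infty)$, for large $N$ we have
$$\mathbb Ef\ge e^{-\lambda^2/2-5\lambda},\qquad K:=(J-1)\mathbb Ef\ge tN^{\delta/2}.\tag{8}$$

*Step 2: a family of martingales.* Let $E_su$ be the average of $u$ over coordinates $s+1,\dots,t$. Set
$$Z_s[u](y)=\sum_{\xi\ne0}(E_su)(z(\xi))\chi_\xi(y),\qquad K_s=Z_s[f](0).$$
These quantities depend only on $Y_1,\dots,Y_s$, and $K_0=K$. Since $E_su-E_{s-1}u=z_sE_{s-1}\partial_su$,
$$Z_s[u](y)-Z_{s-1}[u](y)=Z_{s-1}[\partial_su](y+Y_s).\tag{9}$$
Each $Z_s[u]$ has mean zero on $G$, so (9) is a martingale difference. If $|u|\le cf$, then $0\le f\le1$ and Parseval's identity give
$$\|Z_s[u]\|_\infty\le cK_s,\qquad\frac1J\sum_yZ_s[u](y)^2\le c^2K_s.\tag{10}$$
In particular, $\mathbb E(K_t-K)^2\le9\lambda^2K$. By the martingale maximal inequality and (8), with high probability $K/2\le K_s\le2K$ for all $s$.

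We use the inequality of Freedman (1975). If martingale differences are bounded by $\rho$ and their conditional variances sum to at most $S$, then their sum exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2S+2\rho x)\}$. Thus their sum is $O(\sqrt{S\Lambda}+\rho\Lambda)$ except with probability $2N^{-3}$.

*Step 3: a first Fourier bound.* Let $F_s=Z_{s-1}[\partial_sf]$. By (9),
$$F_s(y)=Z_0[\partial_sf](y)+\sum_{r<s}Z_{r-1}[\partial_r\partial_sf](y+Y_r).$$
For $y\ne0$, the first term has absolute value at most $b_s$. Multiply the $r$th summand by the predictable indicator of $K_{r-1}\le2K$. With high probability this changes none of the sums.

By (7) and (10), Freedman's inequality applies with $\rho=2bb_sK$ and $S=18\lambda^2b_s^2K$. A union bound over at most $N^2$ pairs $(s,y)$ gives, with high probability,
$$\max_{y\ne0}|F_s(y)|\le b_s\Gamma\quad\text{for all }s,\qquad\Gamma=C\Lambda(\sqrt K+bK).\tag{11}$$

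*Step 4: a second Fourier bound.* By (9), $Z_t[f]=A+B$, where
$$A(y)=Z_0[f](y)+\sum_sF_s(0)\mathbf 1\{Y_s=y\},\qquad B(y)=\sum_sF_s(y+Y_s)\mathbf 1\{Y_s\ne y\}.$$
We have $\|Z_0[f]\|_2\le2K$ and, with high probability, $|F_s(0)|\le6\lambda|a_s|K$ for all $s$. The collision sum $\sum_{r\ne s}|a_ra_s|\mathbf 1\{Y_r=Y_s\}$ has expectation at most $t/J=o(1)$. Therefore $\|A\|_2\le C\lambda K$ with high probability.

The $s$th term of $B(y)$ has conditional mean $-F_s(0)/J$. Multiply it by the predictable indicator that $K_{s-1}\le2K$ and that $F_s$ satisfies the bound in (11). The conditional means then sum in absolute value to at most $6\lambda\sqrt tK/J$. The centered terms are bounded by $2b\Gamma$, and their conditional variances sum to at most $18\lambda^2K$.

Freedman's inequality, a union bound over $y$, and $b\Lambda\le1$ give, with high probability,
$$\|B\|_\infty=O\Big(\frac{\lambda\sqrt tK}J+\Lambda\sqrt K+b^2\Lambda^2K\Big)=o(K/\sqrt t).$$
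For the last equality, the three terms are controlled by $t/J\le N^{-\delta}$, by (8) and by (3), respectively.

*Step 5: averaging.* The weights $g(\xi)=f(z(\xi))/K_t$ form a probability distribution on the nonzero $\xi$. For all real $x$,
$$(\lambda-6-x)_+\varphi(x)\le e^{\lambda(\lambda-6-x)}e^{2\lambda(x-\lambda)}=e^{\lambda x-\lambda^2-6\lambda}.$$
At $x=a\cdot z(\xi)$, the right side has expectation at most $e^{-\lambda^2/2-6\lambda}\le e^{-\lambda}\mathbb Ef$. Summing over $\xi$ and applying Markov's inequality gives, with high probability,
$$\sum_\xi g(\xi)\,a\cdot z(\xi)\ge\lambda-7.$$
By Step 4 and $K_t\ge K/2$, every $\nu$ also satisfies
$$\Big|\sum_\xi g(\xi)\sum_y\nu(y)\chi_\xi(y)\Big|=\frac{|\langle\nu,A+B\rangle|}{K_t}\le C\lambda\|\nu\|_2+\frac{\|\nu\|_1}{\sqrt t}.$$
The maximum over $\xi$ is at least the average under $g$, which proves the lemma. ∎

### Proof of Theorem 6

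We may assume $\varepsilon<1$. Put $\Lambda=\log N$ and $\delta=\varepsilon^2/40$. If $t>N^{1-5\delta}$, the asserted lower bound is negative. Otherwise let
$$\lambda=\sqrt{2\log(N^{1-4\delta}/t)}\ge\sqrt{2\log(N/t)}-\tfrac\varepsilon2\sqrt\Lambda.$$
Let $J=|G|$ be the largest power of two not exceeding $N^{1-2\delta}$. The assumptions of Lemma 5 hold for large $N$. Choose a uniformly random linear map $\pi:\mathbb F_2^d\to G$, independently of the $X_s$.

Consider any distribution $Q$ on $\mathbb F_2^d$, and put
$$\Delta=\Lambda-\operatorname{Ent}(Q)=\sum_xQ(x)\log(NQ(x)).$$
The negative terms in this sum total at least $-1/e$. Hence the points with $Q(x)>N^{\delta-1}$ have mass at most $(\Delta+1)/(\delta\Lambda)$.

Let $Q'$ be the restriction of $Q$ to the other points, with total mass $\rho$. Distinct points collide under $\pi$ with probability $1/J$, so
$$\mathbb E_\pi\sum_y\big(Q'(\pi^{-1}y)-\rho/J\big)^2\le\sum_xQ'(x)^2\le N^{\delta-1}.$$
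By Cauchy–Schwarz, the expected total variation distance between the image of $Q$ and the uniform distribution on $G$ is at most
$$\frac{\Delta+1}{\delta\Lambda}+N^{-\delta/2}.\tag{12}$$

Given $\pi$, generate pairs $(X_s,Y_s)$ successively. Conditional on the past, give $X_s$ its original law given $X_1,\dots,X_{s-1}$. Give $Y_s$ the uniform law on $G$, and couple $Y_s$ maximally with $\pi(X_s)$. The sequence $X$ then has its original law and is independent of $\pi$. The $Y_s$ are independent and uniform.

Let $T=\{s:\pi(X_s)\ne Y_s\}$. Applying (12) to the conditional laws and using (4) gives $\mathbb E\sum_{s\in T}a_s^2=o(1)$. Define
$$\nu(y)=\sum_{s\in T}a_s\big(\mathbf 1\{\pi(X_s)=y\}-\mathbf 1\{Y_s=y\}\big).$$
Then $\|\nu\|_1\le2\sqrt t$. Because the $X_s$ are distinct, each of the events $\pi(X_r)=\pi(X_s)$ and $Y_r=Y_s$ has probability $1/J$ for $r\ne s$. It follows that
$$\mathbb E\|\nu\|_2^2\le4\,\mathbb E\sum_{s\in T}a_s^2+4t/J=o(1).$$

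Lemma 5 holds simultaneously for all $\nu$, so with high probability
$$\max_{\xi\ne0}\sum_sa_s\chi_\xi(\pi(X_s))\ge(1-o(1))\lambda.$$
The map $\pi$ is onto with probability at least $1-J/N$. In that case $\chi_\xi\circ\pi$ is a nontrivial character of $\mathbb F_2^d$ for every $\xi\ne0$, and the theorem follows. ∎

### Proof of Theorem 7

Replacing $R$ by its complement changes only the signs of the inner products between distinct columns. Also $n\beta(n,p)=(p-n)\beta(p-n,p)$. We may therefore restrict to admissible $n=|R|\le p/2$. Write $L=\log p$ and $\sigma=\sigma_n$, so that $n/2\le\sigma^2\le n$.

Let $\mathcal E_R$ be the event $\mu(H_R)<(1-\varepsilon)\beta(n,p)$, and put
$$\Delta=\log\binom pn+2L\le\min(2p,3nL).$$
It suffices to prove that $\Pr(\mathcal E_R)\le e^{-\Delta}$ for all such $R$ when $p$ is large, since the union bound is then at most $1/p$. Suppose that this fails for a sequence of pairs $(p,R)$ with $p\to\infty$.

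*Step 1: the inner products.* Define
$$c_s=|\{r:(r,s)\in R\}|,\qquad w_s^{ij}=\sum_{r:(r,s)\in R}W_k(r,i)W_k(r,j).$$
Relabel $s$ so that $c_1\ge\dots\ge c_q$, which does not change the law of the $X_{i,s}$. Let $t\le n$ be the number of nonzero $c_s$. The inner product of columns $(i,\xi)$ and $(j,\xi')$ of $H_R$ is
$$\sum_{s\le t}w_s^{ij}\chi_\xi(X_{i,s})\chi_{\xi'}(X_{j,s}).\tag{13}$$
The weights are symmetric in $i,j$, with $w_s^{ii}=c_s$ and $|w_s^{ij}|\le c_s\le k$. Orthogonality of $W_k$ gives
$$\sum_j(w_s^{ij})^2=kc_s.\tag{14}$$

Take $i=j$ and $\xi'=0$ in (13). By Parseval's identity, the squares of these inner products over $\xi\ne0$ sum to $q\sum_sc_s^2-n^2$. On the nonempty event $\mathcal E_R$, each square is at most $4\sigma^2L$. Hence
$$\sum_sc_s^2\le n^2/q+4\sigma^2L.\tag{15}$$
Put $v_{ij}=\sum_s(w_s^{ij})^2$. By (14), (15) and $k\ge L^2$, its average over $i\ne j$ is
$$\frac{kn-\sum_sc_s^2}{k-1}\ge n-\frac{n^2}p-\frac{4\sigma^2L}k\ge\sigma^2(1-4/L).\tag{16}$$

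*Step 2: the remaining entropy.* From now on, condition on $\mathcal E_R$. List the variables $X_{i,s}$ by increasing $s$, breaking ties by increasing $i$, and define
$$d_{i,s}=\log(q-s+1)-\operatorname{Ent}(X_{i,s}\mid\text{all earlier variables}).$$
Given the earlier variables, $X_{i,s}$ has at most $q-s+1$ possible values, so $0\le d_{i,s}\le L$. The conditional law is uniform on $\mathcal E_R$. By the chain rule,
$$\sum_{i,s}d_{i,s}=-\log\Pr(\mathcal E_R)\le\Delta.$$

For $i\ne j$, the points $X_s^{ij}=(X_{i,s},X_{j,s})$ are distinct elements of a binary vector space of size $N=q^2$. Since conditioning reduces entropy,
$$\log N-\operatorname{Ent}(X_s^{ij}\mid X_1^{ij},\dots,X_{s-1}^{ij})\le2\log\frac q{q-s+1}+d_{i,s}+d_{j,s}.$$
Let $D_{ij}$ be the sum over $s$ of the right side multiplied by $(w_s^{ij})^2$. By (14), its average over $i\ne j$ is at most
$$4\sum_sc_s\log\frac q{q-s+1}+\frac4k\sum_{i,s}c_sd_{i,s}.$$

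In the first sum, $c_s$ decreases and the logarithm increases. Chebyshev's sum inequality bounds that sum by $(n/q)\log(q^q/q!)\le n$. For the second sum, Cauchy–Schwarz and (15) give
$$\Big(\sum_{i,s}c_sd_{i,s}\Big)^2\le\Delta\,kL\sum_sc_s^2\le kL(2kn^2+12n^2L^2)\le14k^2n^2L.$$
Thus the average of $D_{ij}$ is $O(\sigma^2\sqrt L)$.

*Step 3: one pair of column blocks.* Together with (16), this shows that some $i\ne j$ satisfy
$$v_{ij}-L^{-3/4}D_{ij}\ge(1-o(1))\sigma^2.$$
In particular, $v_{ij}\ge(1-o(1))\sigma^2$ and $D_{ij}\le L^{3/4}v_{ij}$. Set $a_s=w_s^{ij}/\sqrt{v_{ij}}$ for $s\le t$. Since $\log N\sim2L$, condition (4) holds for the points $X_s^{ij}$. Condition (3) holds because
$$\sqrt t\max_sa_s^2\le\frac{\sqrt n\,k^2}{v_{ij}}=O(L^4/\sigma)=O(L^{-6}).$$

Finally, $\log(N/t)\ge2\log(p/\sigma)-O(\log L)$ and $\log(p/\sigma)\ge L/2$. Apply Theorem 6 with $\varepsilon/4$. With conditional probability tending to one, some inner product (13) has absolute value at least
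$$(1-\varepsilon/2)\,2\sigma\sqrt{\log(p/\sigma)}=(1-\varepsilon/2)\,n\beta(n,p).$$
This is impossible on $\mathcal E_R$. ∎

### Proof of Theorem 8

If no such $c$ exists, there is a sequence with $p\to\infty$ along which the fraction is $p^{-o(n)}$. Let $(X_1,\dots,X_n)$ be uniform over all orderings of the row sets in question. Its entropy is
$$\log\frac{p!}{(p-n)!}-o(n\log p)=(1-o(1))n\log p.$$
Hence (3) and (4) hold with $N=p$, $t=n$ and $a_s=n^{-1/2}$. The coherence of these rows equals $n^{-1}\max_{\xi\ne0}|\sum_s\chi_\xi(X_s)|$. Since $\log(p/n)\ge\varepsilon\log p$, Theorem 6 with error parameter $\varepsilon^{3/2}$ gives a contradiction. ∎

### Proof of Corollary 9

Fix $0<\varepsilon<\eta$. By Theorem 8, the expected number of $n$-subsets of the pool with coherence below $(1-\varepsilon)\sqrt{2\log(p/n)/n}$ is at most
$$\binom{p_0}np^{-cn}\le\Big(\frac{ep_0}{np^c}\Big)^n=o(1).$$

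For the upper bound, Hoeffding's inequality shows that with high probability the pool has coherence at most $2\sqrt{\log p/p_0}=o(\sqrt{\log p/n})$. Apply Theorem 3 to the $M=p-1$ nontrivial characters restricted to the pool, with $p_0$ in place of the length $p$. In this application $\sigma_n^2=(1-o(1))n$ and $\tau_n\le n^{-1/2}$, which gives the result. ∎

### Proof of Proposition 10

By complementation, assume $2\le n\le p/2$, where $p=2^m$. Let $Q$ be the least power of two with $Q^2\ge n$. Then $Q<2\sqrt n$ and $Q^2\le p$. Put $d=\lceil m/\log_2Q\rceil$.

For $x,y\in\mathbb F_Q$ with $y\ne0$, write $(y,yx,\dots,yx^{d-1})$ in coordinates over $\mathbb F_2$ and keep the first $m$ bits. The resulting rows are distinct, because the first two blocks are kept. Take all $Q-1$ rows for each of $\min\{Q,\lfloor n/(Q-1)\rfloor\}$ values of $x$. Add at most $Q$ other rows to reach exactly $n$.

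On the constructed rows, a nontrivial character has the form $(-1)^{\operatorname{Tr}(yF(x))}$, where $F$ is a nonzero polynomial of degree less than $d$. Its sum over $y\ne0$ is $Q-1$ if $F(x)=0$, and is $-1$ otherwise. Its sum over all $n$ rows is therefore at most $(d+1)Q=O(\sqrt n\log p/\log n)$ in absolute value. Since $n\tau_n\ge\sqrt{n/2}$, the proposition follows. ∎

## References

E. Akbas and S. Sra. Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785, 2026.

N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 3(3):289–304, 1992.

B. Aubin, W. Perkins, and L. Zdeborová. Storage capacity in symmetric binary perceptrons. *Journal of Physics A*, 52(29):294003, 2019.

N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram–Schmidt walk: A cure for the Banaszczyk blues. *Theory of Computing*, 15(21):1–27, 2019.

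D. Cai, X. Chen, W. Shu, H. Wang, and G. Zou. Revisit the partial coloring method: Prefix Spencer and sampling. arXiv:2408.13756, 2024.

B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 17(2):230–261, 1988.

P. Diţă. Some results on the parametrization of complex Hadamard matrices. *Journal of Physics A*, 37(20):5355–5374, 2004.

Y. C. Eldar and G. Kutyniok. *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

D. A. Freedman. On tail probabilities for martingales. *The Annals of Probability*, 3(1):100–118, 1975.

C. Harshaw, F. Sävje, D. A. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association*, 119(548):2934–2946, 2024. arXiv:1911.03071.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

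R. Impagliazzo, L. A. Levin, and M. Luby. Pseudo-random generation from one-way functions. In *Proceedings of the 21st ACM Symposium on Theory of Computing*, pages 12–24, 1989.

B. Jones and D. Majumdar. Optimal supersaturated designs. *Journal of the American Statistical Association*, 109(508):1592–1600, 2014.

H. Kharaghani and S. Suda. Balancedly splittable Hadamard matrices. *Discrete Mathematics*, 342(2):546–561, 2019. arXiv:1806.00165.

D. K. J. Lin. A new class of supersaturated designs. *Technometrics*, 35(1):28–31, 1993.

S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 44(5):1573–1582, 2015.

M. Mitzenmacher and S. Vadhan. Why simple hash functions work: Exploiting the entropy in a data stream. In *Proceedings of the 19th ACM-SIAM Symposium on Discrete Algorithms*, pages 746–755, 2008.

Y. Qi, X. He, T.-H. Hung, and P. Chien. A statistical experimental design method for constructing deterministic sensing matrices for compressed sensing. *Journal of Machine Learning Research*, 25:1–28, 2024.

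K.-U. Schmidt. Asymptotically optimal Boolean functions. *Journal of Combinatorial Theory, Series A*, 164:50–59, 2019.

R. J. Serfling. Probability inequalities for the sum in sampling without replacement. *The Annals of Statistics*, 2(1):39–48, 1974.

C. Shi and B. Tang. Designs from good Hadamard matrices. *Bernoulli*, 24(1):661–671, 2018.

J. Spencer. Six standard deviations suffice. *Transactions of the American Mathematical Society*, 289(2):679–706, 1985.

L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20(3):397–399, 1974.

C. F. J. Wu. Construction of supersaturated designs through partially aliased interactions. *Biometrika*, 80(3):661–669, 1993.
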